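\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Preservation of Log-Concavity along Wasserstein--Fisher--Rao Gradient Flows: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein--Fisher--Rao (WFR) gradient flow of the Kullback--Leibler divergence describes Langevin sampling with added births and deaths. Crucinio and Pathiraja showed that, under curvature conditions on the target and the initial density, this flow stays strongly log-concave for all time, with an explicit constant. Their proof passes through a discretised path integral and a splitting scheme. We give a short proof that works directly on the equation. It consists of a tail bound and one application of the maximum principle to a second difference, and it uses only calculus and dominated convergence. It recovers the theorem in full, and gives a better constant under a weaker curvature condition.
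\end{abstract}

\section{Introduction}

Many methods for sampling from a density $\pi\propto e^{-V_\pi}$ on $\real^d$ can be read as gradient descent on the Kullback--Leibler (KL) divergence to $\pi$. The Wasserstein (W) geometry leads to Langevin dynamics \citep{JKO}, and the Fisher--Rao (FR) geometry to birth--death dynamics. Running both at once gives the Wasserstein--Fisher--Rao (WFR) flow \citep{Lu2019,Lu2023}, whose rate of convergence was conjectured by \citet{DP} to be the sum of the two separate rates.

\citet{CP} obtained an additive rate for a class of strongly log-concave targets. It rests on their main theorem, which states that the WFR flow remains strongly log-concave uniformly in time. For comparison, the W flow preserves the log-concavity of all initial data only if the target is Gaussian \citep{Kolesnikov}. Their proof, the only one we know of, has two layers. First, the W flow is written as a path integral by Girsanov's theorem. This integral is discretised, an inequality of \citet{BL} is applied at each step, and the mesh is sent to zero. Second, W and FR steps are alternated. As the first layer may hold only for a short time, the admissible step sizes are tracked by a fixed-point analysis, after which the convergence of the splitting scheme is invoked.

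We replace both layers by the concavity maximum principle, a method due to \citet{Korevaar}; see also \citet{CS}. Parabolic versions on bounded convex domains are given by \citet{GK} and by \citet{GMS}, who allow a logarithmic nonlinearity. On the whole space, \citet{GGIS} treat solutions with at most linear growth, and \citet{KM} reduce a linear equation to Dirichlet problems on balls. Our first step, division by $\sqrt\pi$, is the classical ground state transform, which also underlies the Girsanov formula in \citet{CP}. For linear diffusions, \citet[Example 2.3]{CCE} derive Riccati bounds on the Hessian from the associated Hamilton--Jacobi equation by stochastic control.

The obstacle to a maximum principle in our setting is that the log-density grows quadratically, so its second difference need not attain a minimum. We remove this obstacle by subtracting a small function of time before taking the logarithm, which confines the argument to a bounded set. None of the results just cited is used in the proof.

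This note contributes the following.
\begin{itemize}
\item We prove Theorem~1 of \citet{CP} with no stochastic calculus, Pr\'ekopa--Leindler inequality, time discretisation or case distinction (Section~\ref{sec:logconcave} and Appendix~\ref{app}).
\item The same argument weakens their condition $\alpha_h>L_\pi-\alpha_\pi/2$ to $\alpha_h>L_\pi/2$, and their convergence rate extends to this larger class (Section~\ref{sec:convergence}).
\end{itemize}

\textbf{Notation}
For $a\in\real$, a function $g$ is \emph{$a$-convex} if $g-\frac a2|\cdot|^2$ is convex. For continuous $g$ this is equivalent to
\[
g(x+h)+g(x-h)-2g(x)\ge a|h|^2\qquad\text{for all }x,h\in\real^d,
\]
and for $g\in C^2$ to $\nabla^2g\succeq aI$. A density $\mu$ is $a$-strongly log-concave if $a>0$ and $-\log\mu$ is $a$-convex. We write $\KL(\nu\|\mu)=\int\nu\log(\nu/\mu)\,dx$ and $d\pi=\pi\,dx$, and we fix the additive constant in $V_\pi$ so that $\pi=e^{-V_\pi}$. A subscript $t$ always denotes the value at time $t$.

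\section{Wasserstein--Fisher--Rao Gradient Flow}
\label{sec:flow}

The WFR flow started from $\mu_0$ is the equation
\begin{equation}
\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi}\Big)-\mu_t\Big(\log\frac{\mu_t}{\pi}-k_t\Big),\qquad k_t:=\KL(\mu_t\|\pi).
\end{equation}
As in \citet{CP}, the flow is taken as given. We read \eqref{eq:wfr} in the classical sense: the $\mu_t$ are positive probability densities, jointly continuous for $t\ge0$ and of class $C^{1,2}$ for $t>0$, and the energy $k_t$ is bounded on bounded time intervals. Our results hold for every such solution. No growth condition on $\log\mu_t$ or its derivatives is imposed.

We use three equivalent forms of \eqref{eq:wfr}. The ratio $f_t:=\mu_t/\pi$ satisfies
\begin{equation}
\label{eq:f}
\partial_tf=\cL f+f\,(k_t-\log f),\qquad \cL f:=\pi^{-1}\nabla\cdot(\pi\nabla f)=\Delta f-\nabla V_\pi\cdot\nabla f.
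\end{equation}
Next, put $u_t:=\mu_t/\sqrt\pi=\sqrt\pi f_t$ and
\[
R:=\tfrac14|\nabla V_\pi|^2-\tfrac12\Delta V_\pi,\qquad U:=R+\tfrac12V_\pi.
\]
Since $\Delta\sqrt\pi=R\sqrt\pi$, we have $\sqrt\pi\,\cL f=\Delta u-Ru$. Together with $\log f=\log u+V_\pi/2$, this gives
\begin{equation}
\label{eq:u}
\partial_tu=\Delta u-(U-k_t)\,u-u\log u.
\end{equation}
Finally, $G_t:=-\log u_t=-\log\mu_t-V_\pi/2$ solves
\begin{equation}
\label{eq:G}
\partial_tG=\Delta G-|\nabla G|^2-G+U-k_t.
\end{equation}

\section{Preservation of log-concavity}
\label{sec:logconcave}

We work under the two assumptions of \citet{CP}.

\begin{assumption}
\label{ass:1}
With $\mu_0\propto e^{-V_0}$, there are positive constants such that, on all of $\real^d$,
\begin{enumerate}[label=(\alph*)]
\item $\alpha_\pi I\preceq\nabla^2V_\pi\preceq L_\pi I$;
\item $\alpha_0I\preceq\nabla^2V_0\preceq L_0I$.
\end{enumerate}
\end{assumption}

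\begin{assumption}
\label{ass:2}
There are $\delta\in(0,1)$ and $\alpha_d,\alpha_h>0$ such that
\begin{enumerate}[label=(\alph*)]
\item $V_0-\frac{1+\delta}{2}V_\pi$ is $\alpha_d$-convex;
\item $\mathcal H:=R+V_\pi$ is $\alpha_h$-convex.
\end{enumerate}
\end{assumption}

These conditions control the initial datum and the source term of \eqref{eq:G}.\footnote{We take $V_\pi$ to be $C^2$. This loses nothing, because the convexity of $\mathcal H$ makes $\Delta V_\pi$ locally Lipschitz.} Indeed, $G_0=(V_0-\frac{1+\delta}2V_\pi)+\frac\delta2V_\pi$ up to a constant, and $U=\mathcal H-\frac12V_\pi$. Hence
\begin{equation}
\label{eq:data}
G_0\text{ is $c_0$-convex with }c_0:=\alpha_d+\tfrac\delta2\alpha_\pi,\qquad U\text{ is }\big(\alpha_h-\tfrac12L_\pi\big)\text{-convex}.
\end{equation}

The only a priori information we need is that $u_t$ vanishes at infinity. This is shown in Appendix~\ref{app:tail}.

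\begin{lemma}[Tail bound]
\label{lem:tail}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. For each $T>0$ there is a constant $C_T$ such that $u_t\le C_T\,\pi^{\delta/2}$ for all $t\in[0,T]$.
\end{lemma}

To see which constant to expect, suppose that $U$ and $G_t$ are quadratic, with Hessians $rI$ and $c_tI$. Then \eqref{eq:G} gives the Riccati equation
\begin{equation}
\label{eq:riccati}
\dot c_t=r-c_t-2c_t^2.
\end{equation}
The theorem says that the solution of \eqref{eq:riccati} bounds $\nabla^2G_t$ from below in general. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}[Uniform strong log-concavity of the WFR flow]
\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and suppose that $U$ is $r$-convex for some $r>0$. By \eqref{eq:data}, any $r\in(0,\alpha_h-L_\pi/2]$ qualifies. Set $m:=\sqrt{\frac12(\frac18+r)}$. Then, for every $t\ge0$, the solution $\mu_t$ of \eqref{eq:wfr} is $\alpha_t$-strongly log-concave with
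\begin{equation}
\label{eq:alpha}
\alpha_t=\frac{\alpha_\pi}2+c_t,\qquad
c_t=-\frac14+m\,\frac{(m+c_0+\frac14)-(m-c_0-\frac14)e^{-4mt}}{(m+c_0+\frac14)+(m-c_0-\frac14)e^{-4mt}}.
\end{equation}
Moreover $\inf_{t\ge0}\alpha_t>\alpha_\pi/2$, and $\alpha_\infty=\alpha_\pi/2+m-\frac14$.
\end{theorem}

\begin{remark}[The original statement]
Theorem~1 of \citet{CP} is formula \eqref{eq:alpha} for a particular $r$. With $b^2=|\alpha_h-L_\pi|/2$, they take $r=\alpha_\pi/2+2b^2$ if $\alpha_h>L_\pi$. If $\alpha_h<L_\pi$, they take $r=\alpha_\pi/2-2b^2$ and assume $b^2<\alpha_\pi/4$. In both cases
\[
0<r=\alpha_h-L_\pi+\tfrac12\alpha_\pi\le\alpha_h-\tfrac12L_\pi,
\]
so their theorem is contained in Theorem~\ref{thm:main}. The last inequality is strict whenever $\alpha_\pi<L_\pi$.
\end{remark}

\begin{example}[Anisotropic Gaussian target]
Let $\pi$ be Gaussian with a precision matrix $P$ whose extreme eigenvalues are $\alpha_\pi$ and $L_\pi$, and let $\mu_0=\mathcal N(0,\sigma^2I)$ with $\sigma^{-2}>L_\pi$. Both assumptions hold, and the best value of $\alpha_h$ is $\alpha_\pi+\alpha_\pi^2/2$. The original statement therefore requires $L_\pi<\alpha_\pi(3+\alpha_\pi)/2$. Since $\nabla^2U=(P^2+P)/2$, Theorem~\ref{thm:main} applies to every $P$, with $r=(\alpha_\pi^2+\alpha_\pi)/2$. This gives $m=(1+2\alpha_\pi)/4$ and $\alpha_\infty=\alpha_\pi$, the exact constant of the target.
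\end{example}

\section{Convergence of the Wasserstein--Fisher--Rao gradient flow}
\label{sec:convergence}

This section plays no part in the proof of Theorem~\ref{thm:main}. It records that Proposition~1 of \citet{CP}, on the symmetrised divergence $J(\mu,\pi):=\KL(\mu\|\pi)+\KL(\pi\|\mu)$, holds under our weaker hypothesis. The dissipation computation is theirs, with its FR part taken from \citet{Carrillo}; we add the bounds that justify it. We use the criterion of \citet{BE}: if $\rho$ is $a$-strongly log-concave, then $\int\nu\,|\nabla\log(\nu/\rho)|^2dx\ge2a\,\KL(\nu\|\rho)$ for every positive $C^1$ probability density $\nu$.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, for all $t\ge0$,
\[
J(\mu_t,\pi)\le J(\mu_0,\pi)\exp\Big(-t-2\int_0^t\min(\alpha_\pi,\alpha_s)\,ds\Big)\le J(\mu_0,\pi)\,e^{-(1+\alpha_\pi)t}.
\]
\end{proposition}

\begin{proof}
Fix $T>0$ and work on $[0,T]$. By Assumption~\ref{ass:1} and Lemma~\ref{lem:tail}, for large $M$ we have $u_0\ge e^{-M(1+|x|^2)}$ and $\partial_tu\ge\Delta u-M^2(1+|x|^2)u$. The function $v=\exp(-M(1+|x|^2)-(M^2+2dM)t)$ satisfies the reverse differential inequality. Thus $v-u$ has no positive maximum, and as it vanishes at infinity, $u\ge v$. Consequently $|\log f_t|\le C(1+|x|^2)$ and $\mu_t\le C\sqrt\pi$.

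Let $j(z)=(z-1)\log z$. These bounds make $J_t:=J(\mu_t,\pi)=\int j(f_t)\,d\pi$ finite and continuous in $t$. By \eqref{eq:f},
\[
\partial_tj(f)=\cL j(f)-(f+1)|\nabla\log f|^2+(f\log f+f-1)(k_t-\log f).
\]
The last term has $\pi$-integral $-\mathrm{Var}_{\mu_t}(\log f_t)-J_t\le-J_t$. The Bakry--\'Emery criterion, applied to $\pi$ and to $\mu_t$, gives $\int(f_t+1)|\nabla\log f_t|^2d\pi\ge2\min(\alpha_\pi,\alpha_t)J_t$. Now integrate the identity in time and against $\chi_n\,d\pi$, with the cut-offs of \eqref{eq:cutoff} below, and let $n\to\infty$. Fatou's lemma for the gradient term and dominated convergence for the others yield
\[
J_{t_2}-J_{t_1}\le-\int_{t_1}^{t_2}\big(1+2\min(\alpha_\pi,\alpha_s)\big)J_s\,ds,\qquad0\le t_1\le t_2\le T.
\]
Both claims follow from Gr\"onwall's lemma and $\alpha_s>\alpha_\pi/2$.
\end{proof}

\section{Discussion}

After division by $\sqrt\pi$, the two parts of the WFR flow can be handled together. In \eqref{eq:G}, the W part contributes $\Delta G-|\nabla G|^2+R$ and the FR part contributes $\frac12V_\pi-G-k_t$. Only the convexity of the sum $R+\frac12V_\pi$ matters. The splitting argument estimates these two summands separately, which accounts for the loss of $(L_\pi-\alpha_\pi)/2$ in $r$.

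The convexity of $U$ is still a condition on fourth derivatives of $V_\pi$, and we do not address multimodal targets. It would be interesting to know whether the weak convexity profiles of \citet{CCE} propagate along \eqref{eq:G} by a similar argument.

\appendix

\section{Preservation of log-concavity}
\label{app}

Throughout, $T>0$ is fixed and $t\in[0,T]$.

\subsection{Proof of Lemma \ref{lem:tail}}
\label{app:tail}

Let $\theta=(1-\delta)/2$. The function $V_0-\frac{1+\delta}2V_\pi$ is strongly convex and so bounded below, which means that $f_0\le\psi:=Ae^{\theta V_\pi}$ for some $A>0$. The function
\[
\cL\psi=\theta\psi\,\big(\Delta V_\pi-(1-\theta)|\nabla V_\pi|^2\big)
\]
is negative outside a ball, by Assumption~\ref{ass:1}, and hence bounded above. So is the reaction term in \eqref{eq:f}, because $z(k_t-\log z)\le e^{k_t-1}$ for $z>0$. For large $B>0$, the function $g:=f-\psi-Bt$ therefore satisfies
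\[
\partial_tg\le\cL g,\qquad g_0\le0,\qquad g\le f.
\]

We show that $g\le0$ by the usual $L^1$ argument, in the manner of \citet{Kato}. Let $\phi(z)=z-\arctan z$ for $z>0$ and $\phi(z)=0$ otherwise. This function is $C^2$, convex and nondecreasing, so $\partial_t\phi(g)\le\phi'(g)\cL g\le\cL\phi(g)$. Also $\phi(g_0)=0$ and $0\le\phi(g)\le f$. Take $\chi\in C_c^\infty(\real^d;[0,1])$ equal to $1$ on the unit ball. As $\nabla V_\pi$ grows at most linearly,
\begin{equation}
\label{eq:cutoff}
\chi_n(x):=\chi(x/n)\quad\text{satisfies}\quad|\cL\chi_n|\le C\,\mathbf 1_{\{|x|\ge n\}},
\end{equation}
with $C$ independent of $n\ge1$. Integrating by parts,
\[
\int\phi(g_t)\,\chi_n\,d\pi\le\int_0^t\!\!\int\phi(g_s)\,\cL\chi_n\,d\pi\,ds\le C\int_0^t\!\!\int_{|x|\ge n}\mu_s\,dx\,ds.
\]
Each $\mu_s$ has mass one, so the right-hand side tends to $0$ as $n\to\infty$. Hence $g\le0$, that is, $u_t=\sqrt\pi f_t\le A\pi^{\delta/2}+BT\pi^{1/2}$. The lemma follows since $\pi$ is bounded. \qed

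\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

The substitution $y=c+\frac14$ turns \eqref{eq:riccati} into $\dot y=2(m^2-y^2)$. So the solution of \eqref{eq:riccati} started at $c_0>0$ is the function $c_t$ in \eqref{eq:alpha}, and it moves monotonically towards $m-\frac14>0$. Since $-\log\mu_t=G_t+V_\pi/2$, it remains to show that $G_t$ is $c_t$-convex.

\paragraph{Step 1: lowering $u$.}
By Assumption~\ref{ass:1}, $U$ is bounded below, so we can choose $\lambda$ with $U-k_t+\lambda\ge0$ on $[0,T]\times\real^d$. For $N>0$ let
\[
\eta_t:=\exp(\lambda-Ne^{-t}),\qquad\text{so that}\qquad\dot\eta=\lambda\eta-\eta\log\eta,
\]
and put $w:=u-\eta$. Where $w>0$, we have $u\log u=w\log u+\eta\log u\ge w\log w+\eta\log\eta$. On this set \eqref{eq:u} gives
\begin{align*}
\partial_tw&=\Delta w-(U-k_t)w-(U-k_t+\lambda)\eta-(u\log u-\eta\log\eta)\\
&\le\Delta w-(U-k_t)w-w\log w.
\end{align*}
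Thus $F:=-\log w$, defined on $\{w>0\}$, satisfies $F\ge G$ and
\begin{equation}
\label{eq:F}
\partial_tF\ge\Delta F-|\nabla F|^2-F+U-k_t.
\end{equation}

\paragraph{Step 2: the maximum principle.}
On the set $D$ of all $(t,x,h)\in[0,T]\times\real^{2d}$ with $w_t(x+h)>0$ and $w_t(x-h)>0$, define
\[
\Phi(t,x,h):=F_t(x+h)+F_t(x-h)-2G_t(x)-c_t|h|^2.
\]
We claim that $\Phi\ge0$. Since $\eta_t\ge\eta_0>0$, Lemma~\ref{lem:tail} shows that $D$ is bounded. At a point of $\overline D\setminus D$, one of $w_t(x\pm h)$ vanishes, so $\Phi$ tends to $+\infty$ there. If the claim fails, $\Phi$ therefore attains a negative minimum at some $(t,x,h)\in D$. Here $t>0$, because $F_0\ge G_0$ and $G_0$ is $c_0$-convex.

As $D$ is open in $[0,T]\times\real^{2d}$, at this point we have $\partial_t\Phi\le0$, $\Delta_x\Phi\ge0$ and $\nabla_x\Phi=\nabla_h\Phi=0$. The last two equations say that $\nabla F_t(x\pm h)=\nabla G_t(x)\pm c_th$, whence
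\[
|\nabla F_t(x+h)|^2+|\nabla F_t(x-h)|^2-2|\nabla G_t(x)|^2=2c_t^2|h|^2.
\]
Add \eqref{eq:F} at $x+h$ and at $x-h$, and subtract twice \eqref{eq:G} at $x$. The terms $k_t$ cancel, and the $r$-convexity of $U$ gives
\[
0\ \ge\ \partial_t\Phi\ \ge\ \Delta_x\Phi-2c_t^2|h|^2-\big(\Phi+c_t|h|^2\big)+r|h|^2-\dot c_t|h|^2\ =\ \Delta_x\Phi-\Phi\ >\ 0,
\]
where the equality is \eqref{eq:riccati}. This contradiction proves the claim.

Finally, fix $(t,x,h)$ and let $N\to\infty$. Then $\eta_t\to0$, so the point eventually lies in $D$, and $F_t(x\pm h)\to G_t(x\pm h)$. Hence $G_t(x+h)+G_t(x-h)-2G_t(x)\ge c_t|h|^2$. As $T$ was arbitrary, the theorem follows. \qed

\end{document}
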